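\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\rk}{\operatorname{rk}}

\title{Constellation Ensembles and a Converse to the\\ Confluent Vandermonde Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $M$ particles on a line with Boltzmann factor $\prod_{i<j}f(x_j-x_i)$, where $f$ is a fixed nonzero polynomial. Wolff's constellation ensembles have hyperpfaffian partition functions because this product is a determinant in which every particle contributes the same block of $R$ columns. We prove a converse. If such a determinant exists for a fixed $R$ and infinitely many $M$, with arbitrary functions as entries, then $f$ is a product of constellation interactions, with complex shifts and total charge $R$. In particular, for a positive integer $\beta$, the least $R$ which serves the $\beta$-ensemble for all $M$ is exactly $\min\{\sum L_k: L_k\in\Z_{>0},\ \sum L_k^2=\beta\}$. We prove a similar classification on the circle. The results concern hyperpfaffians which come from determinants, not those of arbitrary alternating tensors.
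\end{abstract}

\section{Introduction}

Place $M$ identical particles on the real line, and let each pair, at positions $x<y$, contribute a factor $f(y-x)$ to the Boltzmann weight. Three kinds of polynomial $f$ will concern us:
\begin{enumerate}
\item \emph{Point charges}, in which each particle has integer charge $L$ and $f(x)=x^{L^2}$.
\item \emph{Constellations}, in which each particle is a rigid arrangement of positive integer charges in the complex plane, sliding parallel to the real axis.
\item \emph{Products of constellations}, in which each particle carries several such arrangements and only corresponding arrangements interact.
\end{enumerate}
In each case the Boltzmann factor is an $RM\times RM$ determinant in which every particle contributes the same block of $R$ columns, evaluated at its position. We call $R$ the \emph{width}. It equals the total charge of one particle.

Wolff \cite{Wolff} obtains hyperpfaffian partition functions for constellation ensembles by feeding such determinants into generalized de Bruijn identities. Those identities accept general functions as entries. One might therefore hope that a better choice of columns would reach other interactions, or reach the same interactions with a smaller width.

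We show that neither is possible when $f$ is a fixed polynomial and the width is to stay fixed as $M$ grows. The three kinds above are the only ones, and the width is always the total charge of some product of constellations giving $f$. For example, the $\beta=16$ ensemble needs four columns per particle, while the $\beta=15$ ensemble needs seven. The interaction $x^2(x^2+1)(x^2+4)$ admits no fixed width at all.

The results are stated in Section \ref{sec:results}, and the constructions are recalled in Section \ref{sec:conf}. Sections \ref{sec:blocks} and \ref{sec:orders} develop the tools for the converse, which is proved in Section \ref{sec:proof}. Section \ref{sec:circ} treats the circle.

\subsection{Historical context}

Write $\Delta(\vec x)=\prod_{i<j}(x_j-x_i)$. The $\beta$-ensemble has Boltzmann factor $|\Delta(\vec x)|^\beta$. For $\beta=1$ and $4$, de Bruijn's identities \cite{deBruijn} give Pfaffian partition functions. Luque and Thibon \cite{LT1} found hyperpfaffians for even squares $\beta$, and Hankel hyperdeterminants for all even $\beta$ \cite{LT2}. Sinclair \cite{Sinclair} treated all squares $L^2$, and also $L^2+1$ for odd $L$. Shum \cite{Shum} solved the constellation of two unit charges.

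Building on joint work with Wells \cite{WW}, Wolff \cite{Wolff} treated any number of charges. With $K$ unit charges, these ensembles interpolate between $\beta=K^2$ and $\beta=K$. More recently, Sinclair and Wells \cite{SW} obtained hyperpfaffian correlation functions for even square $\beta$. Sinclair \cite{Hirota} derived Hirota equations from the fact that a particle is represented by a decomposable form, that is, by a block of columns.

All of these works construct formulas. We know of no earlier converse for general width.

\subsection{Hyperpfaffians from determinants}

Let $A(x)$ be an $RM\times R$ matrix, and let $\omega(x)\in\bigwedge^R\C^{RM}$ be the wedge product of its columns. For even $R$,
\[
\frac1{M!}\int\det\big[A(x_1)\ \cdots\ A(x_M)\big]\,d\mu(x_1)\cdots d\mu(x_M)=\mathrm{PF}\Big(\int\omega\,d\mu\Big),
\]
where $\mathrm{PF}(\gamma)$ is the coefficient of the volume form in $\gamma^{\wedge M}/M!$. For odd $R$, the integral over ordered positions is the hyperpfaffian of a $2R$-form \cite[Section 3]{Wolff}. So the width governs both the degree of the form and the dimension in which it lives.

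Conversely, let $R$ be even and let $\omega(x)$ be decomposable. Suppose $\mathrm{PF}(\int\omega\,d\mu)$ is the partition function for every finitely supported $\mu$. Taking $M$ atoms and comparing the coefficients of the product of their masses shows that the Boltzmann factor is such a determinant. We make no claim about forms $\omega(x)$ which are not decomposable.

\subsection{The constellation setup}

Let $\vec L\in\Z_{>0}^K$ be a vector of charges, and let $\vec b\in\C^K$ be a vector of distinct shifts. The constellation at $x$ has charge $L_k$ at $x+b_k$. Its \emph{interaction} and \emph{total charge} are
\[
f_{\vec L,\vec b}(x)=\prod_{j,k=1}^K(x+b_k-b_j)^{L_jL_k},\qquad |\vec L|=\sum_{k=1}^KL_k.
\]
Purely imaginary shifts give the Homogeneous Constellation Ensembles of \cite{Wolff}.

\section{Preliminary definitions}

\subsection{Width}

We say that a nonzero polynomial $f\in\C[x]$ \emph{admits width $R$ at size $M$} if there are an infinite set $E\subset\R$ and a function $A:E\to\C^{RM\times R}$ such that
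\begin{equation}\label{eq:det}
\det\big[A(x_1)\ \cdots\ A(x_M)\big]=\prod_{i<j}f(x_j-x_i)\qquad\text{for all }x_1<\cdots<x_M\text{ in }E.
\end{equation}
No regularity is assumed of $A$, and the choices for different $M$ may be unrelated. A nowhere vanishing one-particle weight can be absorbed into a column of $A$, and a nonzero constant into a row.

\subsection{Populations and limits}

A \emph{population} of $J$ species is a vector $\vec m\in\Z_{\ge0}^J$. We write $|\vec m|=\sum m_a$ and $\vec 1=(1,\dots,1)$. A \emph{general} point of an irreducible variety is one in a suitable dense open subset.

To pass to limits we use a nonprincipal ultrafilter on an infinite set of integers. A statement holds for \emph{almost all} indices if the set where it holds belongs to the ultrafilter. In particular, a bounded sequence of integers is constant for almost all indices.

\section{Statement of results}\label{sec:results}

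\begin{thm}[Classification on the Line]\label{thm:main}
Let $f\in\C[x]$ be nonzero, and let $R\ge1$. The following are equivalent:
\begin{enumerate}
\item $f$ admits width $R$ at every size $M$.
\item $f$ admits width $R$ at infinitely many sizes $M$.
\item $f=c\prod_s f_{\vec L^s,\vec b^s}$, where $c\ne0$ and $\sum_s|\vec L^s|=R$.
\end{enumerate}
\end{thm}

The proof gives no explicit bound on the size beyond which other determinants cease to exist. If all roots of $f$ lie on the imaginary axis, then so do the differences of the entries of each $\vec b^s$, and the factors in (3) are Wolff's.

In (3), the order of $f$ at $0$ is $\sum_{s,k}(L^s_k)^2$ and its degree is $\sum_s|\vec L^s|^2$. This gives two corollaries.

\begin{cor}[Range of Interpolation]
If $f$ admits width $R$ at infinitely many sizes, then
\[
R\le\operatorname{ord}_0f\le\deg f\le R^2.
\]
Moreover, $\deg f=R^2$ only if $f$ is a constant multiple of the interaction of a single constellation.
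\end{cor}

So Wolff's interpolation between $\beta=R$ and $\beta=R^2$ already reaches both extremes possible at width $R$.

\begin{cor}[Width of the $\beta$-Ensemble]
Let $\beta\in\Z_{>0}$. Then $x^\beta$ admits width $R$ at infinitely many sizes if and only if $R=\sum L_k$ and $\beta=\sum L_k^2$ for some positive integers $L_k$. The least such width is
\[
\kappa(\beta)=\min\Big\{\sum L_k:\ L_k\in\Z_{>0},\ \sum L_k^2=\beta\Big\}.
\]
\end{cor}

Taking $L_1=\lfloor\sqrt\beta\rfloor$ and writing the remainder as a sum of four squares shows that $\sqrt\beta\le\kappa(\beta)\le\sqrt\beta+3\beta^{1/4}$.

The restriction on $\beta$ is local. It persists in the presence of an analytic many-body factor.

\begin{thm}[Repulsion Exponents]\label{thm:local}
Let $\beta,R\in\Z_{>0}$. Suppose that for infinitely many $M$ there is a holomorphic $RM\times R$ matrix $A$ on the unit disc with
\[
\det\big[A(x_1)\ \cdots\ A(x_M)\big]=\Delta(\vec x)^\beta\,u_M(\vec x),
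\]
where $u_M$ is holomorphic and $u_M(x,\dots,x)\not\equiv0$. Then $R=\sum L_k$ and $\beta=\sum L_k^2$ for some positive integers $L_k$.
\end{thm}

\section{Confluent determinants}\label{sec:conf}

We first recall why (3) implies (1) in Theorem \ref{thm:main}. Let $R=|\vec L|$ and $\mathbf v(x)=(1,x,\dots,x^{RM-1})^T$. Let $A(x)$ have the columns $\mathbf v^{(l)}(x+b_k)/l!$ for $1\le k\le K$ and $0\le l<L_k$. The confluent Vandermonde identity \cite[Sections 5 and 6]{Wolff} gives
\[
\det\big[A(x_1)\ \cdots\ A(x_M)\big]=\prod_{j<k}(b_k-b_j)^{ML_jL_k}\prod_{i<j}f_{\vec L,\vec b}(x_j-x_i).
\]
A block diagonal sum of two such matrices adds their widths and multiplies their determinants, up to a constant sign. This proves the implication. In particular, the endpoint $\beta=K$, which is reached in \cite{Wolff} as a limit, is itself a determinant of width $K$.

The main obstacle to the converse is that a zero of the determinant need not be caused by the colliding columns alone. For example, take the block diagonal matrix of width $1+2$ for $\Delta^5$, and fill one off-diagonal block with general functions. The determinant does not change. But for $M\ge3$, the form $\omega(x)\wedge\omega(y)$ now vanishes only to order $3$ at $x=y$. We will show that for large $M$ this effect can always be removed, and then read the charges from the collisions.

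\section{Families of column blocks}\label{sec:blocks}

\subsection{General sums}

The first lemma is a form of the stationarity argument of Blomenhofer and Casarotti \cite[Lemma 3.2]{BC}, who trace it to \AA dlandsvik and Nenashev.

\begin{lem}\label{lem:rank}
Let $V$ be a finite-dimensional vector space over an algebraically closed field. Consider $J$ irreducible families of subspaces of $V$, with general members $W_a$ of dimension $k_a$, and put $k=\sum k_a$. For every population $\vec m$ there is a subspace $N\subset V$ such that the sum of $m_a$ general members of each family has dimension at least
\[
\dim N+\sum_am_a\big(k_a-\dim(W_a\cap N)\big)-k^2.
\]
Moreover, $N$ is stable under every automorphism of $V$ which preserves each family.
\end{lem}

\begin{proof}
Let $G$ be a general sum with a given population, and let $W_a$ be a further general member. The numbers $\dim(W_a\cap G)$ do not decrease as the population grows, and their total is at most $k$. So for some $0\le j\le k$ they are the same for $\vec m'=\vec m+j\vec1$ and for $\vec m'+\vec1$.

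Let $G$ have population $\vec m'$. Adding one general summand does not change $W_a\cap G$, so exchanging one summand does not change it either. Hence $W_a'=W_a\cap G$ is the same for all general $G$. Let $N$ be the span of the spaces $W_a'$, over all $a$ and all general $W_a$. It is defined by the families alone, which gives the last assertion. Finitely many $W'_a$ span it, so $N\subset G$ for general $G$, and $W_a\cap N=W_a'$.

Now let $W_a$ be a summand of $G$. The sum of $N$ and the other summands lies in a general sum of population $\vec m'$ independent of $W_a$, so it meets $W_a$ only in $W_a'$. The summands are therefore independent modulo $N$, and $\dim G=\dim N+\sum m'_a(k_a-\dim W_a')$. Removing the extra summands lowers the dimension by at most $k^2$.
\end{proof}

\subsection{Replacing blocks}

Fix $b\ge1$ and put $\mathcal R_n=\Q[z^\alpha_{ij}:0\le i,j\le n,\ 1\le\alpha\le b]$. The group $S_n$ permutes the nonzero lower indices. The next lemma combines two standard ideas, Ritt's characteristic sets \cite{Ritt} and the ordering arguments used for symmetric ideals \cite{AH}.

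\begin{lem}\label{lem:prime}
Let subsets $\mathcal E_l\subset\mathcal R_l$ be given for all $l\ge0$. There is an $n\ge1$ such that every $S_n$-stable prime ideal of $\mathcal R_n$ containing $\mathcal E_0,\dots,\mathcal E_{n-1}$ also contains $\mathcal E_n$.
\end{lem}

\begin{proof}
Suppose that there is a counterexample $\fp_n$ for every $n$. Let $\fp\subset\bigcup\mathcal R_n$ consist of the polynomials lying in almost all $\fp_n$. It is a prime ideal, it is stable under every $S_n$, and it contains every $\mathcal E_l$.

Order the variables lexicographically by $(\max(i,j),\min(i,j),\operatorname{sgn}(i-j),\alpha)$. The variables of $\mathcal R_n$ form an initial segment. The \emph{initial} of a nonconstant polynomial is its leading coefficient with respect to its last variable. Call a variable $z$ \emph{algebraic} if it is the last variable of some $g\in\fp$ whose initial is not in $\fp$. Let $d(z)$ be the least degree in $z$ of such a $g$, and call a $g$ of this degree \emph{minimal for $z$}.

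A strictly increasing map $\pi$ of the indices which fixes $0$ preserves the order, the ideal $\fp$, and its complement. Hence $d(\pi z)\le d(z)$ for algebraic $z$. Sort the algebraic variables into finitely many classes according to $\alpha$, $\operatorname{sgn}(i-j)$, and whether $\min(i,j)=0$. In each class, Dickson's lemma shows that the vectors $(\min(i,j),|i-j|,d(z))$ have finitely many minimal elements. So there are finitely many $g_u\in\fp$, with initials $h_u\notin\fp$, such that every algebraic $z$ has a minimal polynomial of the form $g_z=\pi g_u$.

Choose $n$ such that $g_u\in\fp_n$ and $h_u\notin\fp_n$ for all $u$. For algebraic $z\in\mathcal R_n$, the polynomial $g_z$ is an $S_n$-translate of some $g_u$. So it lies in $\fp\cap\fp_n$, and its initial is not in $\fp_n$.

Let $\rho\in\mathcal E_n$. Pseudo-division by these $g_z$, from the last variable down, gives $h\rho\equiv\rho'$ modulo the $g_z$. Here $h$ is a product of initials, and $\rho'\in\fp$ has degree less than $d(z)$ in every algebraic $z$. If $\rho'$ is nonconstant, its initial lies in $\fp$ by the definition of $d(z)$, and satisfies the same degree bounds. Repeating this would put a nonzero constant in $\fp$. Thus $\rho'=0$, so $h\rho\in\fp_n$ and $\rho\in\fp_n$. This contradicts the choice of $\fp_n$.
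\end{proof}

\begin{lem}[Replacement]\label{lem:replace}
Given positive integers $k,c,q$, there is an $n\ge1$ with the following property. Let $X$ be an irreducible complex affine variety. Let $U,U'$ be matrices with $k$ columns over $\C[X][\ep]/(\ep^q)$, and let $Y$ be a matrix over $\C[\ep]/(\ep^q)$, of any sizes for which
\[
D_l=\det\big[U'(\xi_1)\ \cdots\ U'(\xi_l)\ \ U(\xi_{l+1})\ \cdots\ U(\xi_n)\ \ Y\big],\qquad \xi\in X^n,
\]
is defined. Suppose that the matrix defining $D_0$ has corank at most $c$ for $\ep=0$ and general $\xi$. If $D_0,\dots,D_{n-1}$ vanish identically, then so does $D_n$.
\end{lem}

\begin{proof}
For the moment let $n$ be arbitrary. Border the matrix of $D_0$ with $c$ general rows and $c$ general columns. Treat the new entries below $U(\xi_i)$ as extra coordinates of $\xi_i$, replacing $X$ by $X\times\C^{ck}$, and fix the other new entries. The resulting matrix $B$ is invertible over $\C(X^n)[\ep]/(\ep^q)$. Number the column blocks belonging to $\xi_1,\dots,\xi_n$ by $1,\dots,n$, and the border columns by $0$. Put
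\[
C_0=\begin{bmatrix}0\\ I_c\end{bmatrix},\qquad C_j=\begin{bmatrix}U'(\xi_j)\\0\end{bmatrix}\quad(1\le j\le n).
\]
Let $Z_{ij}$ consist of the rows of $B^{-1}C_j$ which correspond to block $i$. Replacing blocks $0,\dots,l$ of $B$ by $C_0,\dots,C_l$ gives a matrix with determinant $D_l$. Hence
\[
D_l=\det B\cdot\det[Z_{ij}]_{0\le i,j\le l}.
\]

Send the variables $z^\alpha_{ij}$ to the coefficients of $1,\ep,\dots,\ep^{q-1}$ in the entries of $Z_{ij}$, and send unused variables to zero. Permuting the $\xi_i$ permutes the $Z_{ij}$ accordingly, so the kernel of $\mathcal R_n\to\C(X^n)$ is an $S_n$-stable prime. Let $\mathcal E_l$ be the set of coefficients of $\det[Z_{ij}]_{0\le i,j\le l}$ modulo $\ep^q$, regarded as polynomials in the $z^\alpha_{ij}$. These sets depend only on $k,c,q$ and $l$. Take $n$ from Lemma \ref{lem:prime}.
\end{proof}

\section{Orders of collision}\label{sec:orders}

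In this section $F$ is an algebraically closed field of characteristic zero with a derivation $\partial$, and $\D=F[\partial]$ is its ring of differential operators. This ring is a left and right principal ideal domain. So a finitely generated $\D$-module has a torsion submodule of finite dimension over $F$, and the quotient is free. We write $\rk$ for the rank.

\subsection{Systems}

A \emph{system} is a finitely generated $\D$-module $P$ with $F$-subspaces $W_1,\dots,W_J$ of finite dimensions $k_1,\dots,k_J$. An element $w\in P$ has the Taylor series $w(t)=\sum_j\partial^jw\,t^j/j!$. Let $\omega_a(t)$ be the wedge product of the Taylor series of a basis of $W_a$. A change of basis multiplies it by a unit of $F[[t]]$.

Given a population $\vec m$, list its particles with species $a_1,\dots,a_{|\vec m|}$, and put
\[
\Omega_{\vec m}=\omega_{a_1}(t_1)\wedge\cdots\wedge\omega_{a_{|\vec m|}}(t_{|\vec m|}).
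\]
Let $v(\vec m)\le\infty$ be the order of $\Omega_{\vec m}$, meaning the least total degree of a nonzero term. Such orders are familiar from the patterns of zeros of Wen and Wang \cite{WenWang}.

The \emph{pair order} $p_{ab}\le\infty$ is the order of $\omega_a(0)\wedge\omega_b(t)$. Replace each coefficient of this series by its Taylor series in $t_1$, and put $t=t_2-t_1$. This shows that $(t_2-t_1)^{p_{ab}}$ is the exact power dividing $\omega_a(t_1)\wedge\omega_b(t_2)$. By unique factorization,
\begin{equation}\label{eq:div}
\prod_{i<j}(t_j-t_i)^{p_{a_ia_j}}\quad\text{divides every coordinate of }\Omega_{\vec m}.
\end{equation}
We write $p(\vec m)=\sum_{a,b}p_{ab}m_am_b$, and similarly for other matrices.

Given a filtration of $P$ by submodules $N_s$, each factor $P^s=N_s/N_{s-1}$ is a system, with the images of the spaces $W_a\cap N_s$. Split the filtration over $F$, and choose adapted bases of the $W_a$. Up to sign, one multigraded component of $\omega_a(0)\wedge\omega_b(t)$ is the product of the corresponding series of the factors. Therefore
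\begin{equation}\label{eq:factors}
p_{ab}\le\sum_sp^s_{ab}.
\end{equation}

\subsection{Slopes}\label{ssec:slopes}

We use the formalism of Harder and Narasimhan \cite{HN}. Let $P$ be torsion-free, and fix $\vec m$. A nonzero submodule $N$ has \emph{degree} $\deg N=\sum m_a\dim(W_a\cap N)$ and \emph{slope} $\deg N/\rk N$. The system is \emph{semistable} if no submodule has larger slope than $P$. It is \emph{stable} if, in addition, every nonzero submodule of smaller rank has smaller slope.

Among the submodules of largest slope choose one of least rank, and saturate it. Repeat this in the quotient. We obtain a \emph{stable filtration}, whose factors are free and stable and have nonincreasing slopes. The \emph{slopes of $P$} are the slopes of these factors, each repeated as often as its rank. Let $S(\vec m)$ be the sum of their squares.

For any filtration, $\deg N$ is at most the sum of the degrees of the submodules which $N$ induces in the factors. This has two consequences. First, the slopes of $P$ are the slopes of the upper concave hull of the points $(\rk N,\deg N)$, so they do not depend on choices. Second, they are majorized by the slopes of any filtration with free semistable factors, listed in the same way.

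\subsection{Bounds on the order}

In this subsection the system and $\vec m$ are fixed, and $n\to\infty$.

\begin{lem}\label{lem:lower}
Suppose that the torsion submodule $N_0$ of $P$ meets each $W_a$ in zero, and let $S$ refer to $P/N_0$. Then $v(n\vec m)\ge\frac12S(\vec m)n^2-O(n)$.
\end{lem}

\begin{proof}
Lift a stable filtration to $N_0\subset N_1\subset\cdots$, and let its factors have ranks $r_s$ and slopes $\mu_s$. Lift a free basis of each factor. The derivatives $\partial^ju$ of the lifts, together with a basis of $N_0$, form an $F$-basis of $P$. Give $\partial^ju$ level $j$, and give the basis of $N_0$ level $0$. For $w$ in a fixed basis of $W_a$, the coefficient of $t^j$ in $w(t)$ involves only levels up to $j+O(1)$.

Consider a wedge of basis vectors which occurs in $\Omega_{n\vec m}$, with $y_s$ vectors from factor $s$. That factor has $r_s$ vectors at each level, so the coefficient of the wedge has order at least $\sum_{s\ge1}y_s^2/(2r_s)-O(n)$. With adapted bases, $n\sum_{i\le s}r_i\mu_i$ of the columns have all their coefficients in $N_s$. Hence
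\[
y_1+\cdots+y_s\ge n(r_1\mu_1+\cdots+r_s\mu_s)-\dim N_0.
\]
The $\mu_s$ are nonincreasing and nonnegative, so summation by parts gives $\sum\mu_sy_s\ge nS(\vec m)-O(1)$. Now sum the inequalities $y_s^2/(2r_s)\ge n\mu_sy_s-\frac12n^2r_s\mu_s^2$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $P$ be free of rank $r\ge1$ and semistable for $\vec m$, where all $m_a>0$. Put $\ell=\sum m_ak_a$. Then
\[
v(n\vec m)\le\frac{\ell^2}{2r}n^2+O(n),\qquad p(\vec m)\le\frac{\ell^2}{r}.
\]
If $p_{ab}=k_ak_b/r$ for all $a,b$, then $r$ divides every $k_a$.
\end{lem}

\begin{proof}
We may assume $\ell>0$.

\emph{Step 1: a graded model.} This step follows Simpson's destabilizing modifications \cite{Simpson}. Consider exhaustive increasing filtrations $(P_j)_{j\in\Z}$ by finite-dimensional $F$-subspaces, with $P_j=0$ for $j\ll0$ and $\partial P_j\subset P_{j+1}$. On $Q=\bigoplus P_j/P_{j-1}$, the derivation induces an $F$-linear map $T$. We refer to $j$ as the \emph{weight}. Call the filtration \emph{good} if $Q$ is finitely generated of rank $r$ over $F[T]$. Good filtrations exist because $P$ is free.

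Let $\overline W_a\subset Q$ be the graded subspace induced by $W_a$, and let $w_a$ be the total weight of a homogeneous basis of it. Put $w=\sum m_aw_a$, and define $H$ by $\dim P_j=r(j+1)-H$ for large $j$.

Let $r_i$ be the rank of the submodule generated by $P_i$. Choose $r$ elements independent over $\D$, of which $r_i$ lie in $P_i$ for each $i$. Counting their derivatives, and then using semistability, gives for large $j$
\[
\dim P_j\ge\sum_{i\le j}r_i\ge\frac r\ell\sum_{i\le j}\sum_am_a\dim(W_a\cap P_i)=r(j+1)-\frac{rw}{\ell}.
\]
So the integer $\ell H-rw$ is at most $0$. Choose a good filtration which maximizes it.

Let $N\subset Q$ be a graded submodule, and put $\deg N=\sum m_a\dim(\overline W_a\cap N)$. Replace each $P_j$ by the preimage in $P_{j+1}$ of the weight $j+1$ part of $N$. The new graded module contains $Q/N$, with a shift of $N$ as quotient, so the new filtration is good. The number $H$ drops by $\rk N$, and $w$ drops by $\deg N$. By maximality,
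\begin{equation}\label{eq:gr}
r\deg N\le\ell\rk N.
\end{equation}
In particular, the $\overline W_a$ generate a submodule of rank $r$. After shifting all weights, we may assume that the $\overline W_a$ have negative weights, and that each $Q_j$ with $j\ge0$ has dimension $r$ and lies in this submodule.

Let $B_n$ be the matrix of the $n\ell$ columns $e^{t_iT}\bar w$, where $i$ runs over the particles of $n\vec m$ and $\bar w$ runs over a homogeneous basis of $\overline W_{a_i}$. Index its rows by a homogeneous basis of $Q$, and lift these bases to $W_a$ and $P$. A maximal minor of $B_n$, on rows of total weight $\nu$, is homogeneous of degree $\nu-nw$. It is the part of that degree of the corresponding coordinate of $\Omega_{n\vec m}$.

\emph{Step 2: a minor of nearly least weight.} For $h\ge0$, let $\rho(n,h)$ be the rank of the $rh$ rows of $B_n$ with weights in $[0,h)$. Apply Lemma \ref{lem:rank} to the families $e^{tT}\overline W_a$ in $Q/Q_{\ge h}$. They are preserved by translation and by scaling the grading, so the resulting subspace $N$ is graded and $T$-stable.

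Let $r'$ be the rank of the submodule of $Q$ generated by the spaces $\overline W_a\cap N$. It is generated in negative weights, so it has dimension at least $r'$ in each nonnegative weight. Thus $\dim N\ge r'h$. Also $\deg N\le\ell r'/r$ by \eqref{eq:gr}. Discarding the rows of negative weight costs a bounded amount. Hence there is a positive integer $C$, independent of $n$ and $h$, with
\[
\rho(n,h)\ge r'h+n\ell\Big(1-\frac{r'}r\Big)-C\ge\min(rh,n\ell)-C.
\]

As a function of $n$, the rank $\rho(n,h)$ has nonincreasing increments of at most $\ell$. It increases strictly until it reaches $rh$, since the families span all nonnegative weights. Applying the bound at $n-C$ and at $n+C$ therefore gives
\[
\rho(n,h)=rh\ \text{ if }rh\le(n-C)\ell,\qquad \rho(n,h)=n\ell\ \text{ if }rh\ge(n+C)\ell.
\]
Take all rows of weight in $[0,h)$ for the largest $h$ of the first kind. Extend them to a basis of the row space using the least $h$ of the second kind. This gives a nonzero maximal minor whose rows have nonnegative weights with total $\phi(n\ell)+O(1)$, where
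\[
\phi(k)=\sum_{i=0}^{k-1}\Big\lfloor\frac ir\Big\rfloor=\frac{k^2}{2r}-\frac k2+\frac{\theta(r-\theta)}{2r},\qquad\theta=k\bmod r\in[0,r).
\]
The minor has degree $\phi(n\ell)-nw+O(1)$. This proves the bound on $v$, and \eqref{eq:div} then gives the bound on $p$.

\emph{Step 3: divisibility.} Any $k$ rows of nonnegative weight have total weight at least $\phi(k)$. By Laplace expansion along the columns of particle $i$, the minor is divisible by $t_i^{\phi(k_{a_i})-w_{a_i}}$. It is also divisible by the product in \eqref{eq:div}. Comparing degrees,
\[
n\sum_am_a\phi(k_a)+\frac{n^2}2p(\vec m)-\frac n2\sum_am_ap_{aa}\le\phi(n\ell)+O(1).
\]
If $p_{ab}=k_ak_b/r$, this reads $n\sum m_a\theta_a(r-\theta_a)\le O(1)$, where $\theta_a=k_a\bmod r$. So every $\theta_a$ is zero.
\end{proof}

\begin{lem}\label{lem:exact}
Suppose that the pair orders are finite and $v(n\vec1)\le\frac12p(\vec1)n^2+O(n)$. Then $v(\vec m)=\sum_{i<j}p_{a_ia_j}$ for every population $\vec m$.
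\end{lem}

\begin{proof}
For a finite set $I$ of particles, let $G_I$ be its series $\Omega$ divided by the product in \eqref{eq:div}. Let $g(I)$ be the order of $G_I$, which is finite, and let $G_I^0$ be its lowest homogeneous part. We must show that $g(I)=0$. This is clear for $|I|\le2$.

We have $\sum_i\partial_{t_i}\Omega=\partial\Omega$, where $\partial$ acts on the coefficients. Comparing lowest degrees shows that the lowest part of $\Omega$ is translation invariant. Hence so is $G_I^0$.

Next, $G_I\prod_{j\ne i}(t_j-t_i)^{p_{a_ia_j}}=\pm G_{I\setminus i}\wedge\omega_{a_i}(t_i)$. So $G_I$ has order at least $g(I\setminus i)$ in the variables other than $t_i$. It follows that $G_I^0$ has degree at most $d_i=g(I)-g(I\setminus i)$ in $t_i$.

The polynomials with these degree bounds form a finite-dimensional $\mathfrak{sl}_2$-module with lowering operator $\sum\partial_{t_i}$. A homogeneous polynomial of degree $g$ has weight $2g-\sum d_i$ in it. Lowest weights are nonpositive, so $2g(I)\le\sum d_i$. For $|I|\ge3$, this says
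\[
\frac{g(I)}{\binom{|I|}2}\ge\frac1{|I|}\sum_{i\in I}\frac{g(I\setminus i)}{\binom{|I|-1}2}.
\]

Let $I$ have population $n\vec1$, and iterate down to subsets of size $|\vec m|$. The left side is $O(1/n)$. The proportion of those subsets which have population $\vec m$ tends to a positive limit. So $g$ vanishes on them.
\end{proof}

\subsection{Integer charges}

\begin{prop}\label{prop:charges}
Let $P$ be a system, let $P'$ be its quotient by its torsion, and let $(e_{ab})$ be a symmetric matrix of nonnegative integers. Suppose that:
\begin{enumerate}
\item The pair orders of $P'$ are at least $e_{ab}$.
\item In $P$, we have $v(n\vec1)\le\frac12e(\vec1)n^2+O(n)$.
\end{enumerate}
Then there is a finite multiset $\Lambda$ of nonzero vectors in $\Z_{\ge0}^J$ such that
\[
\sum_{\lambda\in\Lambda}\lambda_a=k_a,\qquad\sum_{\lambda\in\Lambda}\lambda_a\lambda_b=e_{ab},
\]
and such that, for every $\vec m$, the nonzero slopes of $P'$ are the nonzero numbers $\lambda\cdot\vec m$, with multiplicity. The last property determines $\Lambda$.
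\end{prop}

\begin{proof}
The torsion meets each $W_a$ in zero. Otherwise $n$ columns of $\Omega_{n\vec1}$ would lie in a fixed finite-dimensional space, contrary to (2).

For any $\vec m$, take a stable filtration of $P'$ with factors $P^s$. By (1), \eqref{eq:factors} and Lemma \ref{lem:upper}, ignoring species with $m_a=0$,
\begin{equation}\label{eq:chain}
e(\vec m)\le\sum_sp^s(\vec m)\le S(\vec m).
\end{equation}
Now fix the filtration belonging to $\vec m=\vec1$. Let $P^s$ have rank $r_s$ and dimension vector $\vec k^s$. By (2) and Lemma \ref{lem:lower}, equality holds throughout \eqref{eq:chain} at $\vec1$. Thus $e_{ab}=\sum_sp^s_{ab}$ for all $a,b$, and $p^s(\vec1)=(\vec k^s\cdot\vec1)^2/r_s$ for all $s$.

By Lemma \ref{lem:upper}, each $P^s$ satisfies the hypothesis of Lemma \ref{lem:exact}. That lemma, Lemma \ref{lem:lower} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:each}
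p^s(\vec m)\ge S^s(\vec m)\ge(\vec k^s\cdot\vec m)^2/r_s\qquad\text{for all }\vec m.
\end{equation}
Stability amounts to finitely many strict linear inequalities in $\vec m$. So $P^s$ is stable on an open cone containing $\vec1$. On that cone, Lemma \ref{lem:upper} gives equality in \eqref{eq:each}. The outer terms are quadratic forms, so they agree identically. Hence $p^s_{ab}=k^s_ak^s_b/r_s$, and $P^s$ is semistable for every $\vec m$. By Lemma \ref{lem:upper}, the vector $\vec k^s/r_s$ is integral.

Let $\Lambda$ consist of $r_s$ copies of each nonzero $\vec k^s/r_s$. The two displayed identities follow. For any $\vec m$, Section \ref{ssec:slopes} shows that the slopes of $P'$ are majorized by the numbers $\lambda\cdot\vec m$, padded with zeros. But $S(\vec m)\ge e(\vec m)=\sum(\lambda\cdot\vec m)^2$ by \eqref{eq:chain}. By strict convexity the two multisets agree. Finally, the slopes determine the polynomial $\prod_{\lambda}(1+\lambda\cdot\vec m)$, and hence $\Lambda$.
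\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

It remains to show that (2) implies (3). Fix a nonprincipal ultrafilter on the sizes $M\ge2$ at which \eqref{eq:det} holds. We usually omit $M$ from the notation. Let $d=\deg f$, and let $e(a)$ be the multiplicity of $a$ as a root of $f$.

\subsection{Algebraic entries}

Choose a strictly monotone sequence in $E$, and consider the corresponding points $(x,A(x))$. Let $Z$ be a minimal Zariski closed set containing infinitely many of them. Then $Z$ is irreducible, and every infinite set of these points in $Z$ is dense in it.

We extend \eqref{eq:det} to $Z^M$ one variable at a time, starting with the variable which comes latest in the sequence. At each stage the variable ranges over a dense set. Choose an irreducible curve $X\subset Z$ on which $x$ is nonconstant. Then \eqref{eq:det} holds on $X^M$. Exchanging two adjacent blocks gives $f(-x)=(-1)^Rf(x)$, so $e(-a)=e(a)$.

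Embed $\C(X)$ over $\C(x)$ in $F_0=\overline{\C(x)}$, with $\partial=d/dx$. Let $\Gamma$ be the group of $\C$-automorphisms $\sigma$ of $F_0$ such that $\sigma(x)=x+a_\sigma$ for some $a_\sigma\in\C$. They commute with $\partial$, and $\sigma\mapsto a_\sigma$ is a surjective homomorphism.

Write $A^\sigma(t)$ for the Taylor series of the matrix $\sigma(A)$. Taking Taylor series is a ring homomorphism. So we may substitute $A^\sigma(t)$ for any block in \eqref{eq:det}, with $x+a_\sigma+t$ for the corresponding position. Put $e_{\sigma\tau}=e(a_\tau-a_\sigma)$.

\subsection{Triangular form}

Let $V=\C^{RM}$. For a subspace $N\subset V$, let $k(N)$ be the dimension of its intersection with the column span of $A$ at a general point of $X$. Since $M$ general column spans are independent,
\[
\delta(N):=\dim N-Mk(N)\ge0.
\]
Consider a flag $0=N_0\subset\cdots\subset N_h=V$, chosen for each $M$. Call it \emph{admissible} if $h$ and the numbers $\delta(N_i)$ are constant for almost all $M$. The trivial flag is admissible. Put
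\[
V_i=N_i/N_{i-1},\qquad R_i=k(N_i)-k(N_{i-1}),\qquad\eta=\sum_i\delta(N_i).
\]
Some $R_i$ may be zero.

Multiply $A$ on the left by an element of $SL(V)$ and on the right by an element of $SL_R(\C(X))$, shrinking $X$ if necessary. This preserves \eqref{eq:det}. In this way we make $A$ block upper triangular, with diagonal blocks $A_i$ of $R_i$ independent columns in $V_i$. Let $\bar A$ be the block diagonal part.

Expand the determinant by writing each column as the sum of its components in the spaces $V_j$. If a column of type $i$ contributes its component in $V_j$, say that it \emph{drops} by $i-j\ge0$. A nonzero term has $\dim V_j$ columns in each $V_j$. Its total drop is therefore
\begin{equation}\label{eq:drop}
\sum_ii\,(MR_i-\dim V_i)=\eta.
\end{equation}

Fix an admissible flag for which the number of nonzero $R_i$ is as large as possible. Let $F$ be the ultrapower of $F_0$, and let $\mathcal V$ be the ultraproduct of the spaces $V\otimes F_0$. It is a module over $F[\partial]$. Let $W_\sigma\subset\mathcal V$ be the column span of $\sigma(\bar A)$, which has dimension $R$. For a finite set $\Sigma\subset\Gamma$, let $P_\Sigma$ be the system generated by the $W_\sigma$ with $\sigma\in\Sigma$.

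A Taylor coefficient of a wedge product vanishes in $P_\Sigma$ exactly when it vanishes for almost all $M$. We now verify the two hypotheses of Proposition \ref{prop:charges}.

\subsection{Collisions}

\begin{lem}\label{lem:cluster}
In $P_\Sigma$, we have $v(n\vec1)\le\frac12(n+\eta)^2\sum_{\sigma,\tau\in\Sigma}e_{\sigma\tau}$.
\end{lem}

\begin{proof}
Let $M$ be large. For each $\sigma\in\Sigma$, substitute $n+\eta$ blocks $A^\sigma(t_j)$ into \eqref{eq:det}, with independent variables $t_j$. Put the remaining particles at fixed general points of $X$. The right side has order at most the stated bound, so some term in the expansion of the left side does too. By \eqref{eq:drop}, at most $\eta$ columns of that term drop. So for each $\sigma$ it contains at least $n$ complete blocks $\bar A^\sigma(t_j)$. The wedge product of these blocks has order at most that of the term.
\end{proof}

\begin{lem}\label{lem:pair}
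Modulo torsion, the pair orders of $P_\Sigma$ are at least $e_{\sigma\tau}$.
\end{lem}

\begin{proof}
Fix $\sigma,\tau$, and write $e=e_{\sigma\tau}$. Let $p_i$ be the order in $\ep$ of the wedge product of the columns of $B_i=[A_i^\sigma(0)\ \ A_i^\tau(\ep)]$, and put $p=\sum p_i$. Suppose that $p<e$ for almost all $M$.

We will refine the flag to another admissible flag with the same number of nonzero $R_i$. The refinement will replace one $A_i$ by its image modulo a subspace of $V_i$ of bounded dimension, and it will increase $p$. After at most $e$ such steps, we have $p\ge e$. The subspaces we divided by are defined over $\C$ and have bounded total dimension. They therefore give a finite-dimensional submodule of $\mathcal V$, which is torsion. This will prove the lemma.

\emph{Step 1: the corank is large.} By the Smith normal form, there is a matrix $g_i\in GL_{2R_i}(F_0((\ep)))$ with the following properties. Its poles have order at most $p_i<d$, its determinant has order $-p_i$, and $B_ig_i$ is a power series whose value $U_i$ at $\ep=0$ has rank $2R_i$.

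Let $A_\ep$ be obtained from $A$ by multiplying the block in row $j$ and column $i$ by $\ep^{d(i-j)}$. By \eqref{eq:drop}, using $A_\ep$ in place of $A$ multiplies the determinant by $\ep^{d\eta}$. Apply the same scaling to $[A^\sigma(0)\ \ A^\tau(\ep)]$, and then apply $g_i$ to its $2R_i$ columns of type $i$, for each $i$. Call the result $U$. It is a power series in $\ep$. At $\ep=0$ it is block diagonal, with blocks $U_i$.

Put $q=d\eta+1$ and $c=\eta+9R^2$, and take $n$ from Lemma \ref{lem:replace} with $k=2R$. This $n$ does not depend on $M$. Modulo $\ep^q$, the coefficients of $U$ are regular functions on some irreducible affine curve $X'$. On $X'\times X\times X$, let $U'=[A_\ep(y)\ \ A_\ep(y')]$, where $y,y'$ are the last two coordinates. Let $Y$ consist of $M-2n$ blocks $A_\ep$ at fixed general points of $X$.

We compute the determinants $D_l$ of Lemma \ref{lem:replace} from \eqref{eq:det}. Each block $U$ contributes the factor $f(a_\tau-a_\sigma+\ep)\prod_i\det g_i$, which has order $e-p$. So $D_l$ has order at least $d\eta+(n-l)(e-p)$, while $D_n$ has order exactly $d\eta$. Modulo $\ep^q$, we get $D_0=\cdots=D_{n-1}=0$ and $D_n\ne0$. By Lemma \ref{lem:replace}, the matrix of $D_0$ has general corank greater than $c$ at $\ep=0$.

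\emph{Step 2: refining the flag.} At $\ep=0$ that matrix is block diagonal. Its part in $V_i$ consists of $n$ general values of $U_i$ and $M-2n$ general values of $A_i$. For $R_i>0$, apply Lemma \ref{lem:rank} to these two families. We obtain a subspace $N'\subset V_i$, with preimage $N\subset N_i$. Let $k'$ and $u'$ be the dimensions in which the general column spans of $A_i$ and $U_i$ meet $N'$. Since $\dim N'-Mk'=\delta(N)-\delta(N_{i-1})$, the rank of this part is at least
\[
MR_i-\delta(N_{i-1})-9R_i^2+\big(\delta(N)-n(u'-2k')\big).
\]
If the last bracket were nonnegative for every such $i$, the total corank would be at most $c$. So for some $i$ and almost all $M$,
\[
0\le\delta(N)<n(u'-2k')\le2nR.
\]

Inserting $N$ therefore gives an admissible flag. Since $2k'<u'\le2R_i$, we have $k'<R_i$. The number of nonzero $R_i$ is already maximal, so $k'=0$. Hence $N'$ has bounded dimension, and the new flag replaces $A_i$ by its image in $V_i/N'$. Because $u'>0$, the image of $U_i$ there does not have full rank. So $p_i$ increases, as required.
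\end{proof}

\subsection{Assembling the constellations}\label{ssec:assemble}

Proposition \ref{prop:charges} now gives a multiset $\Lambda_\Sigma$ for each finite $\Sigma\subset\Gamma$. These multisets have three properties.

First, they are compatible with restriction to subsets of $\Sigma$, after zero vectors are discarded. Indeed, a submodule $N$ may be replaced by the one generated by the spaces $W_\sigma\cap N$ with $m_\sigma>0$. This keeps its degree and does not increase its rank. So the nonzero slopes at $\vec m$ depend only on those $W_\sigma$.

Second, if $a_\sigma=a_\tau$, then $\sum_\lambda(\lambda_\sigma-\lambda_\tau)^2=e(0)-2e(0)+e(0)=0$. So the members of $\Lambda_\Sigma$ are functions on the image of $\Sigma$ in $\C$. By the first property, the multiset depends only on that image.

Third, each $\sigma\in\Gamma$ acts semilinearly on $\mathcal V$, commutes with $\partial$, and sends $W_\tau$ to $W_{\sigma\tau}$. It therefore preserves slopes. So the multisets are compatible with translation.

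If $\lambda(a)\lambda(b)>0$, then $b-a$ is a root of $f$. Hence the members which do not vanish at a given $a$ are supported in a fixed finite set. They are the same for all $\Sigma$ whose image contains that set. Thus the $\Lambda_\Sigma$ assemble into a translation invariant multiset $\Lambda$ of nonzero, finitely supported functions $\C\to\Z_{\ge0}$, with
\begin{equation}\label{eq:gram}
\sum_{\lambda\in\Lambda}\lambda(a)=R,\qquad\sum_{\lambda\in\Lambda}\lambda(a)\lambda(b)=e(b-a).
\end{equation}

Translations act freely on such functions. Choose representatives $\lambda^s$ of the orbits, repeated according to multiplicity. Then \eqref{eq:gram} becomes
\[
\sum_s\sum_b\lambda^s(b)=R,\qquad\sum_s\sum_b\lambda^s(b)\lambda^s(b+a)=e(a).
\]
Let $\vec b^s$ list the support of $\lambda^s$, and let $\vec L^s$ list its values there. The first identity says that the total charge is $R$. The second says that $f$ and $\prod_sf_{\vec L^s,\vec b^s}$ have the same roots with the same multiplicities. This proves Theorem \ref{thm:main}. \qed

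\subsection{Proof of Theorem \ref{thm:local}}

We repeat the argument with the disc in place of $X$. Take $\Gamma$ to be trivial and $e=d=\beta$. Let $F_0$ be an algebraic closure of the field of meromorphic functions on the disc. All the column operations above can be made with meromorphic functions.

Remove a closed discrete set from the disc. A holomorphic map from what remains to an affine space or a Grassmannian has an image with irreducible Zariski closure. Lemmas \ref{lem:rank} and \ref{lem:replace} apply to these closures.

The proofs of Lemmas \ref{lem:cluster} and \ref{lem:pair} use three properties of the determinant:
\begin{enumerate}
\item It is not identically zero.
\item It is divisible by $\Delta^\beta$.
\item When $m$ particles collide at a general point and the others are fixed and general, its order is $\beta\binom m2$.
\end{enumerate}
The third holds because $u_M(x,\dots,x,z_1,\dots,z_{M-m})\not\equiv0$. Proposition \ref{prop:charges} with $J=1$ now gives positive integers with sum $R$ whose squares have sum $\beta$. \qed

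\section{Circular ensembles}\label{sec:circ}

On the circle, a constellation at $z$ has charge $L_k$ at $b_kz$, where the $b_k$ are distinct nonzero complex numbers. Up to one-particle factors, its Boltzmann factor is the product over pairs of
\[
f^\circ_{\vec L,\vec b}(x,y)=\prod_{j,k}(b_ky-b_jx)^{L_jL_k}.
\]
Positive $b_k$ give the circular ensembles of \cite{Wolff}.

For a homogeneous polynomial $f(x,y)$, define width as in \eqref{eq:det}, with $f(x_i,x_j)$ on the right. Now $E$ is an infinite subset of the unit circle, ordered by argument in $[0,2\pi)$. One new operation appears, namely replacing every position by a power of itself.

\begin{thm}[Classification on the Circle]\label{thm:circ}
Let $f\in\C[x,y]$ be homogeneous and divisible by neither $x$ nor $y$, and let $R\ge1$. Then $f$ admits width $R$ at infinitely many sizes if and only if
\[
f(x,y)=c\prod_sf^\circ_{\vec L^s,\vec b^s}(x^{n_s},y^{n_s}),\qquad c\ne0,\quad n_s\in\Z_{>0},\quad\sum_s|\vec L^s|=R.
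\]
In that case it admits width $R$ at every size.
\end{thm}

\begin{proof}
For sufficiency, evaluate the columns of Section \ref{sec:conf} at $b_kx^{n_s}$ and take block diagonal sums.

For necessity, let $e(a)$ be the multiplicity of $a\in\C^*$ as a root of $f(1,y)$. In Section \ref{sec:proof}, use $\partial=x\,d/dx$ and the automorphisms with $\sigma(x)=a_\sigma x$. The block $A^\sigma(t)$ then has position $a_\sigma x\exp(t)$. Two such blocks contribute a unit times $(t_2-t_1)^{e_{\sigma\tau}}$, where $e_{\sigma\tau}=e(a_\tau/a_\sigma)$. With these substitutions, the argument gives \eqref{eq:gram} on the group $\C^*$, with $e(b/a)$ in place of $e(b-a)$.

The action need not be free now. The stabilizer of $\lambda\in\Lambda$ is finite, so it is the group of $n$th roots of unity for some $n$. Then $\lambda(b)=L(b^n)$ for a finitely supported function $L$. The orbit of $\lambda$ contributes $\frac1n\sum_b\lambda(b)=\sum_uL(u)$ to $R$. It contributes
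\[
\frac1n\sum_b\lambda(b)\lambda(ab)=\sum_uL(u)L(a^nu)
\]
to $e(a)$. This is the multiplicity of $a$ as a root of $f^\circ_{\vec L,\vec b}(1,y^n)$, where $\vec b$ and $\vec L$ list the support and the values of $L$.
\end{proof}

As an example, take the Macdonald weight $\prod_{i\ne j}\prod_{l=0}^{k-1}(1-q^lz_i/z_j)$ with $0<q<1$. Its pair factor is $f(x,y)=\prod_{l=0}^{k-1}(y-q^lx)(x-q^ly)$. All roots of $f(1,y)$ are positive, so every $n_s$ in Theorem \ref{thm:circ} would be $1$. We would then have $R\le e(1)=2$ and $2k=\deg f\le R^2$. For $k\ge3$, therefore, no fixed width represents this weight at infinitely many sizes.

\end{document}
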